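# Online Spatial Partitions with Optimal Crossing Number

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well a stream of points can be partitioned when each point must be placed on arrival and can never be moved. Suppose that $n=kB$ points from the grid $\{0,\dots,R-1\}^d$ are to be placed in $k+s$ buckets of capacity $B\ge2$, where $d$ is constant, $n$ is known, and $0\le s\le k/2$. We give a deterministic scheme under which every halfspace crosses
$$O\Big(\min\Big\{k,\ k\big(\tfrac{\log R}{s}\big)^{1/d},\ (k^d\log R)^{1/(d+1)}\Big\}\Big)$$
buckets. This is optimal for all sufficiently large $R\ge k^2$, even for randomized schemes. The scheme also yields a range counting summary with error $\varepsilon n$ that counts each point in exactly one of $O(\varepsilon^{-d}\log R)$ cells. For small $\varepsilon$, $R\ge\varepsilon^{-4d}$ and long streams, every such summary must create this many cells. If the cells must be boxes that form a tree, the answer for axis-parallel queries rises to $\Theta((\varepsilon^{-1}\log R)^d)$. We obtain logarithmic update time for axis-parallel queries. For general halfspaces we bound the stored state but not the update time.

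## 1 Introduction

A standard way to organize a large point set is to divide it into groups so that any query cuts through few of them. If the groups are disk blocks, the cut groups are the ones that a counting query must scan. If each group is replaced by a counter, they are the ones that make the answer uncertain. When all points are known in advance, Matoušek's partition theorem [14] settles the problem: points in $\mathbb R^d$ can be divided into $k$ groups of roughly equal size so that every halfspace cuts $O(k^{1-1/d})$ groups, and this is best possible.

In a data stream the points are not known in advance. The adaptive spatial partitioning (ASP) scheme of Hershberger, Shrivastava, Suri, and Tóth [12] charges each arriving point to a single box, and does not reassign the point when that box is subdivided. The authors use this partition for multidimensional range counting, and find that it does well in experiments but has no worst-case guarantee. To get a guarantee, they turn to a multi-level structure that counts each point many times. This raises a basic question. *How good can a single partition be, if every point is placed irrevocably when it arrives?*

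We answer this question up to constant factors on large grids of any fixed dimension. Our main tool is a way to maintain a cutting of weighted hyperplanes, as the weights grow by a constant factor, while creating asymptotically no more cells than one static cutting needs.

Throughout, the points come from $X=\{0,\dots,R-1\}^d$, $R\ge2$, and may repeat. We write $L=\lceil\log R\rceil$, with logarithms to base 2. Constants may depend on $d$, a word has $O(\log R+\log n)$ bits, and the stream length $n$ is known unless stated otherwise. A halfspace *crosses* a set if it contains some but not all of its points.

### 1.1 Our Results

**An online partition theorem.** Suppose that $n=kB$ points must be placed online in $k+s$ buckets of capacity $B$, so that $s$ buckets are spare. The *crossing number* is the largest number of buckets crossed by one halfspace. For $B\ge2$, $s\le k/2$, and sufficiently large $R\ge k^2$, the optimal crossing number is $\Theta(\kappa^*)$, where
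$$\kappa^*=\min\big\{k,\ k(L/s)^{1/d},\ (k^dL)^{1/(d+1)}\big\}$$
(Theorems 2.4 and 4.2). The middle term is omitted if $s=0$. When also $k\ge L$, the two extremes compare with the offline bound as follows.

| Setting | Optimal crossing number |
|---|---|
| Offline [14] | $\Theta(k^{1-1/d})$ |
| Online, $k/2$ spare buckets | $\Theta(k^{1-1/d}\log^{1/d}R)$ |
| Online, no spare buckets | $\Theta(k^{1-1/(d+1)}\log^{1/(d+1)}R)$ |

Thus irrevocable placement costs only the $d$-th root of $\log R$, and having no spare room costs exactly one more dimension.

**Range counting with one counter per point.** A *counting partition* assigns each arriving point to one *cell* containing it and increments that cell's counter. A cell is a subset of $X$ that is fixed when it is created. Cells may overlap. The *error* at a halfspace is the total count of the cells it crosses. If a query is an intersection of $O(1)$ halfspaces, each with error at most $\varepsilon n$, then the cells inside it and the cells meeting it give lower and upper bounds that differ by $O(\varepsilon n)$.

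We achieve error $\varepsilon n$ for all halfspaces with $O(\varepsilon^{-d}\log R)$ simplices. For axis-parallel halfspaces, the same number of boxes suffices, with $O(\log(\varepsilon^{-1}\log R))$ amortized update time. The number of cells is optimal for small $\varepsilon$, $R\ge\varepsilon^{-2}$, and $n\ge\varepsilon^{-d}\log R$ (Theorem 4.3).

**The cost of a hierarchy.** A counting partition is *hierarchical* if its cells are axis-parallel boxes, any two of which are nested or disjoint, as in the ASP. For axis-parallel queries, small $\varepsilon$, $R\ge\varepsilon^{-4d}$, and long streams, the best hierarchical partition has $\Theta(\varepsilon^{-d}\log^dR)$ cells (Theorem 4.4). Allowing boxes to overlap without nesting therefore saves a factor of $\log^{d-1}R$.

These lower bounds count all cells ever created. If old boxes may be merged, then only $O(\varepsilon^{-d}(\log\log R)^{3d+1})$ need to be kept at one time (Theorem 5.2).

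### 1.2 Related Previous Work

Partitions with low crossing number go back to Chazelle and Welzl [7] and Matoušek [14], and Chan [5] gave an optimal hierarchical version. We borrow their technique of reweighting hyperplanes. These constructions choose each group by inspecting the whole point set, and their dynamic versions move points when they rebuild. We know of no earlier bound on the crossing number of irrevocable partitions for $d\ge2$.

For $d=1$, the ASP and the q-digest [17] already use $O(\varepsilon^{-1}\log R)$ cells. If one wants only approximate counts, and no partition, smaller summaries exist. Examples are the quantile sketch of Gupta, Singhal, and Wu [11], the multi-level ASP of size $O(\varepsilon^{-1}\log^{2d-1}R)$ for small $\varepsilon$, and streaming $\varepsilon$-approximations [4, 18]. Our lower bounds do not apply to such summaries.

The closest online problem is the online sorting problem of Aamand et al. [1], in which numbers are placed irrevocably in an array so as to minimize the sum of adjacent differences. Its competitive ratio is $\Theta(\sqrt n)$ without spare cells, even with randomization [1, 2], and polylogarithmic with a constant fraction of spare cells [3]. Our lower bound combines an idea from [1], that unfinished groups can be punished by sending distant points, with the familiar adversary that zooms into nested intervals (see, e.g., [9]).

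Lemma 2.2 is a variant of the shallow cuttings of Matoušek [15] and the zone cuttings of Sharir and Zaban [16]. We prove it by the sampling method of Chazelle and Friedman [6]. What is new is its use for maintaining a cutting online.

## 2 Online Partitioning

In this section we describe the scheme for arbitrary halfspaces and bound its crossing number.

### 2.1 Data Structure

The scheme keeps weights on hyperplanes, a cover of $X$ by cells, and buckets attached to these cells.

For each way in which a halfspace divides $X$ into two nonempty parts, fix one hyperplane that realizes this division and avoids $X$. Let $H$ be the set of these hyperplanes. Then $|H|=O(|X|^d)$, so $\log|H|=O(L)$. Fix a simplex $\Delta_0$ with $X$ in its interior. After a small perturbation, $H$ and the facet hyperplanes of $\Delta_0$ are in general position. A hyperplane of $H$ *crosses* a subset of $X$ if the subset has points on both sides of it. It suffices to bound crossings by members of $H$.

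Each $h\in H$ has a positive **weight** $w(h)$, and $W$ denotes the total weight. In this section a **cell** is a set $X\cap\Delta$, where $\Delta$ is a closed simplex. It is determined by at most $d+1$ members of $H$ and their sides, so it has an $O(L)$-bit name. The weight of a cell is the total weight of the hyperplanes that cross it. A cell is *light* if its weight is at most 1.

We maintain a list of **live cells** that cover $X$. Each bucket belongs to one cell and receives only points of that cell.

### 2.2 Covering with Light Cells

We use the cutting lemma [6, 13]: given finitely many hyperplanes of total weight $W'$ and a number $t\ge1$, one can subdivide $\mathbb R^d$ into $O(t^d)$ possibly unbounded simplices, so that the hyperplanes meeting the interior of any one of them have weight at most $W'/t$.

**Lemma 2.1.** *For $t\ge1$, a cell of weight at most $t$ can be covered by at most $c_1t^d$ light cells, where $c_1$ is a constant.*

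*Proof.* Apply the cutting lemma to the hyperplanes crossing the cell $X\cap\Delta$. Intersect each simplex with $\Delta$ and triangulate the intersection into $O(1)$ pieces. A hyperplane that crosses the cell of a piece crosses $X\cap\Delta$ and meets the interior of the corresponding simplex of the cutting. □

The neighborhood of a single hyperplane can be covered more cheaply than all of $X$.

**Lemma 2.2.** *Let $r\ge1$, $W\le2r$, and $h\in H$. Let $Z$ be the union of all cells of weight at most 2 that $h$ crosses. Then $Z$ can be covered by at most $c_2r^{d-1}$ light cells, where $c_2$ is a constant.*

*Proof.* For $G\subseteq H$, consider the arrangement of $G$ inside $\Delta_0$. Let $V(G)$ be its vertex set and $T(G)$ its bottom-vertex triangulation. For a simplex $\Delta$ occurring in some $T(G)$, let $D(\Delta)$ be the set of at most $d(d+1)$ hyperplanes of $H$ through its vertices. Let $\omega(\Delta)$ be the weight of the hyperplanes meeting its interior. We use three standard facts.

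1. We have $\Delta\in T(G)$ if and only if $D(\Delta)\subseteq G$ and no member of $G$ meets the interior of $\Delta$ [6, 8].
2. Each simplex of $T(G)$ corresponds to a flag of faces that starts at one of its vertices. At most $2^dd!$ flags start at any vertex.
3. In an arrangement of $m$ hyperplanes, the closed chambers that meet a given hyperplane have $O(m^{d-1})$ vertices in total (the zone theorem [10]).

For a point $v\in\Delta_0$, let $\delta(v)$ be the minimum, over $z\in h\cap\Delta_0$, of the weight of the hyperplanes strictly separating $v$ from $z$. We claim that
$$\delta(v)\le\omega(\Delta)+2\quad\text{if $v$ is a vertex of $\Delta$ and $\Delta$ meets $Z$.}\tag{1}$$
Indeed, take $x\in\Delta\cap Z$. Some cell of weight at most 2 contains both $x$ and a point $y$ on the other side of $h$. Let $z$ be the point where the segment $xy$ meets $h$. A hyperplane of $H$ strictly separating $v$ from $z$ either separates $x$ from $y$, or separates $v$ from $x$ and so meets the interior of $\Delta$. This proves (1).

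Let $G_\theta$ contain each $g\in H$ independently with probability $p_\theta(g)=1-e^{-\theta w(g)}$. Note that $p_\theta(g)\le2p_{\theta/2}(g)$. By Fact 1,
$$\Pr[\Delta\in T(G_\theta)]=e^{-\theta\omega(\Delta)}\prod_{g\in D(\Delta)}p_\theta(g).$$
Let $T_\theta$ consist of the simplices of $T(G_\theta)$ that meet $Z$. By Lemma 2.1, we can cover $Z$ with $c_1\sum_{\Delta\in T_1}(1+\omega(\Delta))^d$ light cells. We have
$$
\begin{aligned}
\mathbb E\sum_{\Delta\in T_1}(1+\omega(\Delta))^d
&\le2^{d(d+1)}\,\mathbb E\sum_{\Delta\in T_{1/2}}(1+\omega(\Delta))^de^{-\omega(\Delta)/2}\\
&\le O(1)\cdot\mathbb E\sum_{\Delta\in T_{1/2}}e^{-\omega(\Delta)/4}
\ \le\ O(1)\cdot\mathbb E\sum_{v\in V(G_{1/2})}e^{-\delta(v)/4},
\end{aligned}
$$
where the last step uses (1) and Fact 2.

A possible vertex $v$ contributes at most $2^de^{-\delta(v)/4}\prod_{g\ni v}p_{1/4}(g)$ to the last expectation. Let $z$ attain the minimum in $\delta(v)$. Then this contribution is at most $2^d$ times the probability that $G_{1/4}$ contains every member of $H$ through $v$, and none that strictly separates $v$ from $z$. In that event, $v$ is a vertex of a closed chamber meeting $h$.

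By Fact 3, the expectation is therefore $O(\mathbb E(|G_{1/4}|+d+1)^{d-1})$. Since $|G_{1/4}|$ is a sum of independent indicators with mean at most $r/2$, this is $O(r^{d-1})$. Some outcome of $G_1$ gives the required cover. □

### 2.3 Maintaining the Partition

The scheme has a real parameter $r\ge1$ and an integer parameter $P\ge r$, both chosen below. Put $\eta=r/(2P)$ and $\zeta=\lceil c_2r^{d-1}\rceil$. Between arrivals, the live cells satisfy two invariants:

- **(I1)** Every live cell has weight at most 2.
- **(I2)** Every $h\in H$ crosses fewer than $2\zeta$ live cells.

We restore these invariants with two operations.

**Refinement.** If a live cell has weight more than 2, we replace it by light cells using Lemma 2.1.

**Zone rebuilding.** If (I1) holds and some $h$ crosses at least $2\zeta$ live cells, we replace all of these cells by at most $\zeta$ light cells using Lemma 2.2. This lowers the number of live cells by at least $\zeta$, so repeated rebuilding terminates.

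Initially all weights are equal. The stream is processed in *phases*, each of which opens $P$ buckets, except possibly the last. At the start of a phase we rescale the weights so that $W=r$. We then discard the live cells, cover $X$ with at most $c_1r^d$ light cells, and rebuild zones until (I2) holds. New cells start without buckets. The buckets of a discarded or replaced cell keep their points.

```
Algorithm 1  Insert(Point p)
1: C ← a live cell containing p
2: if C has a non-full bucket then
3:    put p in that bucket
4: else
5:    open a new bucket for C and put p in it
6:    multiply w(h) by 1 + η for every h that crosses C
7:    refine every live cell of weight more than 2
8:    rebuild zones until (I2) holds
9:    if this phase has opened P buckets then start a new phase
```

By (I1), line 6 increases $W$ by at most $2\eta\le1$. Hence a cell has weight at most 3 when it is refined. Also $W\le r+2\eta P=2r$ throughout the phase, as Lemma 2.2 requires.

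### 2.4 Complexity Analysis

Every cell has at most one non-full bucket, so we first bound the number of cells.

**Theorem 2.3.** *A phase creates at most $c_3r^d$ cells, where $c_3\ge1$ is a constant.*

*Proof.* By (I2), a step that adds $\gamma$ to $W$ adds at most $2\zeta\gamma$ to the sum of the weights of the live cells. Over the phase, the live cells therefore gain at most $2\zeta r$ weight in total. Every cell is light when created, and must gain more than 1 before it is refined. So there are at most $2\zeta r$ refinements. The initial cover and the refinements together create at most
$$N=c_1r^d+2\zeta r\cdot c_13^d=O(r^d)$$
cells. Each zone rebuilding lowers the number of live cells by at least $\zeta$, so there are at most $N/\zeta$ rebuildings. They create at most $N$ further cells. □

**Theorem 2.4.** *Let $0\le s\le k$. A stream of at most $kB$ points can be placed online and deterministically in $k+s$ buckets of capacity $B$, with crossing number $O(\kappa^*)$. Apart from the contents of the buckets, the scheme stores $O(k)$ words between arrivals.*

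*Proof.* Let $\sigma=\max\{s,(k^dL)^{1/(d+1)}\}$, so that $\kappa^*=k\min\{1,(L/\sigma)^{1/d}\}$. If $\sigma<2c_3L$, then $\kappa^*=\Omega(k)$ and we fill the buckets in order. Otherwise $L<\sigma\le k$, and we set
$$r=\Big(\frac{\sigma}{2c_3L}\Big)^{1/d},\qquad P=\Big\lceil\frac kL\Big\rceil.$$
Then $1\le r\le c_3r^d=\sigma/(2L)\le P/2$.

Suppose first that the supply of buckets is unlimited. By Theorem 2.3, each completed phase fills at least $P/2\ge k/(2L)$ buckets. Hence at most $2L$ phases receive points, and at any time at most $\sigma$ opened buckets are not full.

Suppose that $h$ crosses the cells of $m$ buckets. Ignoring the rescalings, which affect all weights equally, $w(h)$ grows by a factor of $(1+\eta)^m$, while $W$ at most doubles in each phase. So $(1+\eta)^m\le2^{2L}|H|$. Since $\log(1+\eta)\ge\eta$, we obtain
$$m\le\frac{2L+\log|H|}{\eta}=O\Big(\frac{LP}{r}\Big)=O\Big(\frac kr\Big)=O(\kappa^*).\tag{2}$$

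If $\sigma=s$, the scheme opens at most $k+s$ buckets and we are done. Otherwise $\sigma=\kappa^*$. In this case, if the scheme asks for more than $k+s$ buckets, we stop it and put the remaining points wherever there is room. This affects at most $\sigma$ buckets, and so adds at most $\kappa^*$ to the crossing number.

Finally, the weights are determined by the ordered list of the cells of the opened buckets. This list, the counts, and the live cells take $O(k)$ words. □

## 3 Applications

### 3.1 Simplex Range Counting

**Theorem 3.1.** *For $0<\varepsilon<1$, there is a deterministic counting partition with $O(\varepsilon^{-d}\log R)$ simplicial cells and error at most $\varepsilon n$ at every halfspace.*

*Proof.* Take $k=s=\lceil C\varepsilon^{-d}L\rceil$ for a large constant $C$. If $n\le k$, give each point a singleton cell. Otherwise run Algorithm 1 with $B=\lceil n/k\rceil\le2n/k$, keeping only a cell and a counter for each bucket. Here $\sigma=s\ge2c_3L$, so every point lies in the cell of its bucket. By (2), the error is $O(B\kappa^*)=O(n(L/k)^{1/d})$, which is at most $\varepsilon n$ if $C$ is large enough. □

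### 3.2 Rectangular Range Counting

For axis-parallel queries no cuttings are needed. On each axis we run a one-dimensional scheme in the style of the ASP, but we split at weighted medians and restart periodically.

**Theorem 3.2.** *For $0<\varepsilon\le1/2$, there is a deterministic counting partition with $O(\varepsilon^{-d}\log R)$ boxes and error at most $\varepsilon n$ at every axis-parallel halfspace. It uses $O(\varepsilon^{-d}\log R)$ words and $O(\log(\varepsilon^{-1}\log R))$ amortized time per point.*

*Proof.* Let $r=\lceil6/\varepsilon\rceil$. Divide the stream into at most $L$ phases of $\lceil n/L\rceil$ points, the last possibly shorter. If $n<rL$, use singleton boxes. Otherwise put $b=\lceil n/(rL)\rceil$.

On each axis, every gap between consecutive integers has a weight, initially 1. The weight of an interval is the total weight of the gaps inside it. If the axis has total weight $W$ at the start of a phase, we cut it greedily into at most $r$ intervals of weight at most $W/r$.

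An arriving point is assigned to the product of the $d$ current intervals containing its coordinates. When a non-singleton interval has received $b$ points, we double the weights of its gaps and split it at its weighted median gap. The two new intervals start with no points, and again have weight at most $W/r$.

A phase makes at most $r$ splits on each axis. It therefore uses at most $3r$ intervals per axis and at most $(3r)^d$ boxes. Each split adds at most $W/r$ to the total weight, so the total at most doubles in a phase, and never exceeds $R2^L\le2^{2L}$.

It follows that a gap lies inside at most $2L$ intervals that were split. It also lies inside at most one unsplit interval per phase. The error at that gap is thus at most $3Lb\le6n/r\le\varepsilon n$.

The weights on an axis are piecewise constant with $O(rL)$ pieces, and each weight fits in $O(1)$ words. A balanced search tree with subtree sums and pending doublings performs a doubling or a search by prefix weight in $O(\log(rL))$ time. Locating intervals and box counters takes the same time. The $O(r)$ searches at the start of each phase are amortized over $n\ge rL$ points. □

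**A hierarchical variant.** Use a single phase, start with the whole axis, and split an interval at its midpoint once it has received $\lfloor\varepsilon n/L\rfloor$ points. (If this number is zero, use singleton boxes.) Each gap lies inside at most $L$ intervals, so the error is at most $\varepsilon n$. Each axis uses $O(L/\varepsilon)$ intervals. The current boxes form a subdivision of $X$ that only becomes finer, so the partition is hierarchical and has $O((L/\varepsilon)^d)$ cells.

## 4 Lower Bounds

Our hard streams are random and do not depend on the scheme's choices. The bounds therefore hold for randomized schemes, with crossing number and error measured in expectation. When we condition on the past, we include the scheme's random bits. Only axis-parallel halfspaces are used.

### 4.1 The Zooming Stream

Fix integers $\rho\ge1$ and $1\le\ell\le n$ with $4\rho2^\ell\le R$, and put $u_i=2^{\ell-i}$. The stream has a *current cube*, initially $[0,4\rho u_0)^d$. A *zoom* replaces it by a uniformly random one of its $2^d$ half-size subcubes. After $i$ zooms the cube has side $4\rho u_i$. Its *sites* are the $\rho^d$ points whose offsets from its lowest corner lie in
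$$u_i\cdot\{\rho+1,\rho+3,\dots,3\rho-1\}^d.$$

In each of the $n$ steps, we first zoom with probability $\lambda=\ell/(32n)$, unless $\ell$ zooms have already occurred. We then output a uniformly random site. At the end we choose a uniform real point $z$ in the current cube and a uniform axis $j$. The *test halfspace* is $\{x:x_j\le z_j\}$.

Given the past at any moment, $z$ is uniform in the current cube. Every site is at distance at least $\rho u_i$ from the boundary of that cube. So if $p$ has just been placed and $q$ is an earlier point, the test halfspace separates $p$ from $q$ with conditional probability at least
$$\frac1{4d\rho}\ \text{ if }\|p-q\|_\infty\ge u_i,\qquad\qquad\frac1{4d}\ \text{ if $q$ is outside the current cube.}\tag{3}$$

Consider any scheme that places the points in groups, and fix a threshold $b\in[1,\infty]$. The *leader* of a group is its first point. A group is *young* while it is nonempty and has at most $b$ points. A zoom *strands* a young group if its leader lies in the old cube but not in the new one. This happens to each group at most once.

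Let $S$ be the number of stranded groups. Let $Y$ be the number of points that the test halfspace separates from their leaders. The next lemma shows that a scheme must either keep many young groups, which zooms then strand, or put points far from their leaders.

**Lemma 4.1.** *If at least $n/8$ points are always placed in groups that are already young, then $\mathbb ES\ge\ell\rho^d/2048$ or $\mathbb EY\ge n/(64d\rho)$.*

*Proof.* Let $m_t$ be the number of young groups whose leaders lie in the current cube at the start of step $t$. Set $m_t=0$ if all $\ell$ zooms have already occurred. Given the past, step $t$ strands $\lambda(1-2^{-d})m_t$ groups in expectation. Hence $\sum_t\mathbb Em_t\le2\,\mathbb ES/\lambda$.

Call an arriving point *lucky* if its $\ell_\infty$-distance from the leader of some young group is less than the current $u_i$. Such a leader lies in the current cube and is that close to only one site. So if fewer than $\ell$ zooms precede step $t$, its point is lucky with conditional probability at most $m_t/\rho^d$. By Markov's inequality, all $\ell$ zooms occur with probability at most $1/32$.

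If $\mathbb ES<\ell\rho^d/2048$, the expected number of lucky points is therefore at most
$$\frac n{32}+\frac{2\,\mathbb ES}{\lambda\rho^d}\le\frac n{16}.$$
In expectation, at least $n/16$ points then join young groups without being lucky. By (3), each is separated from its leader with conditional probability at least $1/(4d\rho)$. □

### 4.2 Buckets and Counters

**Theorem 4.2.** *Let $B\ge2$, $0\le s\le k/2$, and $R\ge\max\{k^2,R_0\}$, where $R_0$ depends only on $d$. Every online scheme that places $n=kB$ points in $k+s$ buckets of capacity $B$ has expected crossing number $\Omega(\kappa^*)$ on some stream.*

*Proof.* Let $\kappa\le2k$ be the scheme's worst expected crossing number, and take $b=\lfloor B/2\rfloor$. A bucket with final size $m\ge1$ receives $\min\{m-1,b\}\ge(m-1)/2$ points while young. In total there are at least $(n-k-s)/2\ge n/8$ such points, so Lemma 4.1 applies. Clearly $\mathbb EY\le B\kappa$.

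A stranded bucket that receives no further point ends with at least $B/2$ free slots. Only $sB$ slots are free at the end, so there are at most $2s$ such buckets. When a stranded bucket does receive another point, (3) shows that it is crossed with conditional probability at least $1/(4d)$. Hence
$$\mathbb ES\le2s+4d\kappa.$$

Let $\ell=\min\{n,\lfloor\frac14\log R\rfloor\}$, and let $\rho$ be the least positive integer with $\ell\rho^d>2048(2s+4d\kappa)$. Then $\rho=O(k)=O(\sqrt R)$, so $4\rho2^\ell\le R$ if $R_0$ is large enough. The first alternative of Lemma 4.1 fails, and the second gives $\kappa\ge k/(64d\rho)$.

If $\rho=1$ or $\ell=n$, then $\rho=O(1)$ and $\kappa=\Omega(k)$. Otherwise $\rho=O(((s+\kappa)/L)^{1/d})$, so
$$\kappa=\Omega\Big(k\Big(\frac L{s+\kappa}\Big)^{1/d}\Big).$$
This gives $\kappa=\Omega(k(L/s)^{1/d})$ if $\kappa\le s$, and $\kappa^{d+1}=\Omega(k^dL)$ if $\kappa>s$. □

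**Theorem 4.3.** *Let $\varepsilon\le1/(65d)$, $R\ge\varepsilon^{-2}$, and $n\ge\varepsilon^{-d}\log R$. If a counting partition creates at most $K$ cells, of any shape, and has error at most $\varepsilon n$ at every axis-parallel halfspace, then $K=\Omega(\varepsilon^{-d}\log R)$.*

*Proof.* We may assume $K\le n/2$. Take $b=\infty$, so that at least $n/2$ points join young groups. Let $\rho=\lfloor1/(65d\varepsilon)\rfloor$ and $\ell=\lfloor\frac12\log R\rfloor$. Then $\ell\le n$ and $4\rho2^\ell\le R$. Since $\mathbb EY\le\varepsilon n<n/(64d\rho)$, Lemma 4.1 gives $K\ge\mathbb ES\ge\ell\rho^d/2048$. □

### 4.3 Hierarchical Partitions

In a hierarchy, small boxes inherit the cuts made earlier. We exploit this by zooming along one axis at a time.

**Theorem 4.4.** *Let $\varepsilon$ be sufficiently small, let $R\ge\varepsilon^{-4d}$, and let $n$ exceed a suitable polynomial in $L/\varepsilon$. The least number of cells with which a hierarchical counting partition can guarantee error $\varepsilon n$ at every axis-parallel halfspace is $\Theta((\varepsilon^{-1}\log R)^d)$.*

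*Proof.* The upper bound was shown in Section 3.2. For the lower bound, put
$$M=16d,\qquad\rho=\Big\lfloor\frac1{16d^2\varepsilon}\Big\rfloor,\qquad\ell=\lfloor\tfrac14\log_MR\rfloor,\qquad N=M(\rho\ell)^d,\qquad u_i=M^{\ell-i}.$$
For small $\varepsilon$ we have $\rho\ge M$ and $\ell\ge1$. We also have $2\rho u_0N\le R$, because $\rho^{d+1}\le R^{1/2}$ and $u_0\le R^{1/4}$. Suppose that the scheme creates at most $K\le(\rho\ell)^d$ cells. We show that $K\ge(\rho\ell)^d/2$.

*The stream.* Divide $[0,2\rho u_0N)$ into $N$ equal half-open blocks, and let $\Gamma$ be the set of their left endpoints. Independently for each axis $j$, let $I_{j,0}$ be a random block. For $0\le i<\ell$, let $I_{j,i+1}$ be a random one of the $M$ equal parts of $I_{j,i}$. Let $z_j$ be a uniform real point of $I_{j,\ell}$.

For $0\le i<\ell$, let $A_{j,i}$ consist of the $\rho$ odd multiples of $u_i$ in $I_{j,i}$. Since $M$ is even, these sets are disjoint, and their union $A_j$ has $\rho\ell$ elements. Define
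$$U_j=A_1\times\dots\times A_j\times\Gamma^{d-j}.$$
The stream has $d$ stages of equal length. Stage $j$ presents every point of $U_j$ equally often. It does so in rounds $i=0,\dots,\ell-1$, where round $i$ contains the points whose $j$-th coordinate lies in $A_{j,i}$. Every $|U_j|$ divides $N^d$, so for $n\ge dN^d$ we can give each stage at least $n/(2d)$ points. Any remaining points are arbitrary and come last.

*Thin boxes.* Call a box *$j$-thin* if, for every $j'\le j$, its projection on axis $j'$ contains at most one element of $A_{j'}$. A point of $U_j$ is *covered* if it lies in a $j$-thin cell at the end of stage $j$. Let $\beta_j$ be the expected fraction of $U_j$ that is not covered. We regard $X$ as an extra, unused cell, so that $\beta_0=0$.

Choose a uniformly random arrival $p$ of stage $j$, say in round $i$. Let $C$ be its cell, and let $J$ be the projection of $C$ on axis $j$. Obtain $p'$ from $p$ by replacing $p_j$ with the left endpoint of $I_{j,0}$. Consider four bad events.

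1. The point $p'$ is not covered. Given the earlier stages, $p'$ is uniform in $U_{j-1}$, so this has probability $\beta_{j-1}$.
2. Some cell from an earlier stage has a $j$-th projection that contains some but not all integers of $I_{j,0}$. Each cell does this for at most two blocks, so the probability is at most $2K/N\le2/M$.
3. The interval $J$ contains $p_j-u_i$ or $p_j+u_i$. Then $\{x_j\le z_j\}$ crosses $C$ with conditional probability at least $1/(2\rho)$. The error bound allows at most $2\rho\varepsilon n$ such arrivals in expectation, so the probability is at most $4d\rho\varepsilon$.
4. The interval $(p_j-u_i,p_j+u_i)$ meets $I_{j,i+1}$. Since $\rho\ge M$, it meets at most two of the $M$ parts of $I_{j,i}$, so the probability is at most $2/M$.

Suppose that none of these occurs. Because events 3 and 4 fail, $J\cap A_j=\{p_j\}$. Because events 1 and 2 fail, some $(j-1)$-thin cell $C'$ contains $p'$ and spans the whole block $I_{j,0}$ along axis $j$. So $C'$ contains $p$, and $C$ and $C'$ are nested. Since $J$ misses $p_j-u_i\in I_{j,0}$, we must have $C\subseteq C'$. Thus $C$ is $j$-thin and $p$ is covered.

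We conclude that $\beta_j\le\beta_{j-1}+4/M+4d\rho\varepsilon\le\beta_{j-1}+1/(2d)$, so $\beta_d\le1/2$. A $d$-thin cell contains at most one point of $U_d$. Hence $K\ge(\rho\ell)^d/2$. □

## 5 Extensions of the Model

### 5.1 Unknown Stream Length

Suppose that $B$ is given but $n$ is not. We apply Theorem 2.4 to consecutive parts of the stream with $k=s=1,2,4,\dots$. For $d\ge2$ the bounds form geometric series. Hence, after any $n\ge B$ points, we have used $O(n/B)$ buckets and the crossing number is $O((n/B)^{1-1/d}\log^{1/d}R)$.

### 5.2 Unrefinement

The ASP can also *unrefine*, by enlarging boxes and adding the counters of boxes that become equal. This never reduces the error, but it can reduce the number of boxes stored at one time. For intervals with counts, define the *load* at a gap to be the total count of the intervals containing that gap.

**Lemma 5.1.** *Consider intervals with total count $m$ and load $f$. For $0<\gamma\le1$ and an integer $t\ge1$, they can be enlarged so that $O(t/\gamma^2)$ distinct intervals remain and the load is everywhere at most $(1+\gamma)f+3m/t$.*

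*Proof.* Greedily choose at most $t$ integer *pivots* so that the left endpoints in each maximal pivot-free stretch have total count at most $m/t$. Enlarge every pivot-free interval to its stretch. This adds at most $m/t$ to any load.

Number the pivots $1,2,\dots$ from the left, and let the *height* of a pivot be the exponent of 2 in its number. Assign each remaining interval to the unique highest pivot it contains. Intervals assigned to different pivots of equal height are separated by a higher pivot, and so are disjoint.

Consider a pivot $v$ of height $i$ with assigned count $m_v$, and put $\delta=2^{-i}m/t$. Sort its intervals by left endpoint. Group them according to which of the ranges $(0,\delta]$, $(\delta,(1+\gamma)\delta]$, $((1+\gamma)\delta,(1+\gamma)^2\delta],\dots$ contains their cumulative count. Move each left endpoint to the first left endpoint of its group. Treat right endpoints symmetrically.

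Where the load from $v$ was zero it stays zero, and a positive load $F$ becomes at most $\max\{\delta,(1+\gamma)F\}$. Summing over heights proves the load bound. The pivot $v$ retains
$$O\big(\gamma^{-2}(1+i+\log(1+tm_v/m))^2\big)$$
distinct intervals. There are at most $t/2^i$ pivots of height $i$, and $\log^2(1+x)=O(x)$, so these numbers sum to $O(t/\gamma^2)$. □

**Theorem 5.2.** *Let $R\ge4$ and $0<\varepsilon\le1/2$. With unrefinement, error $\varepsilon n$ at every axis-parallel halfspace can be achieved while storing $O(\varepsilon^{-d}(\log\log R)^{3d+1})$ boxes and $O(\varepsilon^{-1}\log R)$ further words.*

*Proof.* Run the scheme of Theorem 3.2, whose weights take $O(L/\varepsilon)$ words. Put $\tau=\lceil\log L\rceil$, $\gamma=1/\tau$, and $t=\lceil\tau/\varepsilon\rceil$. We combine phases in the usual merge-and-reduce order (see [4]). A completed phase is a block of level 0. Whenever two blocks have the same level, we unite them into a block of the next level and apply Lemma 5.1 on every axis.

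There are $O(\tau)$ blocks at any time, each with $O((t/\gamma^2)^d)=O(\varepsilon^{-d}\tau^{3d})$ boxes. By induction, a block of level $i\le\tau$, count $m$, and original load $f$ has load at most $(1+\gamma)^i(f+3im/t)$. Summing over the blocks bounds the error by $e(\varepsilon n+3\tau n/t)\le4e\varepsilon n$. Rescaling $\varepsilon$ completes the proof. □

## 6 Conclusion

We have determined the optimal crossing number of an irrevocable partition of a point stream on a large grid, together with its dependence on the number of spare buckets. The same methods give tight bounds on the number of cells created by summaries that count each point once, both with and without a tree structure.

Three questions remain open. Our scheme for simplices examines $R^{O(1)}$ hyperplanes, and we do not know whether it can be made as fast as the scheme for boxes. Lemma 2.2 relies on the zone theorem for hyperplanes, so curved ranges may need another argument. Finally, we have no lower bound matching Theorem 5.2.
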